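# An exact merit function that is smooth uniformly in the barrier parameter, and the complexity of nondegenerate nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact and differentiable merit function is constructed for non-convex problems with nonlinear equality constraints and sign or semidefinite constraints. The data are assumed to have bounded derivatives, and the constraints to be uniformly nondegenerate, on a nearly feasible level set. The penalty parameter and the bounds on the derivatives of the merit function are then independent of the barrier parameter. From a nearly feasible starting point, an $\epsilon$-KKT point is obtained by one unconstrained minimisation to gradient accuracy $\epsilon/8$. Complexity bounds for unconstrained descent methods therefore carry over, at the cost of one more derivative of the data.

With five bounded derivatives, $O(\epsilon^{-5/3}\log(1/\epsilon))$ evaluations of gradients and Hessian-vector products suffice. With four, and sign constraints, a second order point is found in $O(\epsilon^{-3/2})$ iterations. A lower bound for deterministic methods shows that the exponent $5/3$ is optimal among dimension-free bounds, and that it cannot be attained without uniform nondegeneracy.

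**Key Words:** Non-linear programming, semidefinite programming, interior point methods, exact merit functions, worst-case complexity.

## 1 Introduction

Interior point methods replace inequality constraints by a barrier, and exact penalty methods replace equality constraints by a penalty term. Together they should turn a constrained problem into an unconstrained one. The difficulty is that the resulting function usually becomes less and less smooth as the barrier parameter $\mu$ tends to zero. The theory of unconstrained minimisation then gives poor bounds, and each constrained algorithm needs an analysis of its own.

In this paper we remove that difficulty for nondegenerate problems of the form

$$\min\ f(x)\qquad \text{subject to}\quad g(x)=0,\quad x\in\mathcal K. \tag{1}$$

Here $g$ has $q$ components and $x=(u,X)$ lies in $\mathcal E=\mathbb R^d\times\mathcal S$. The space $\mathcal S$ consists of the symmetric matrices of order $n\ge0$ with a given block diagonal structure, and $\mathcal K=\{(u,X):X\succeq0\}$. Blocks of order one give sign constraints and, with slack variables, the general nonlinear programming problem. The norm on $\mathcal E$ is the Euclidean (Frobenius) norm, and derivatives carry the induced norms.

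The Lagrangian is $L(x,y)=f(x)-y^Tg(x)$. We call $x\in\mathcal K$ an *$\epsilon$-KKT point* if there are $y\in\mathbb R^q$ and $0\preceq Z\in\mathcal S$ with

$$\|\nabla_xL(x,y)-(0,Z)\|\le\epsilon,\qquad \|g(x)\|\le\epsilon,\qquad \lambda_{\max}(XZ)\le\epsilon. \tag{2}$$

For sign constraints the last condition is the usual interior point test $X_{ii}Z_{ii}\le\epsilon$.

Akrotirianakis and Rustem [1] proposed to guide an interior point method by Fletcher's exact and differentiable penalty function [9], applied to the logarithmic barrier problem. They analyse the penalty parameter for fixed $\mu$, and in their experiments it reaches $2.6\times10^{10}$. In Section 2 we show that their function can be unbounded below, and can need a penalty parameter of order $1/\mu$.

We apply Fletcher's construction after a change of variables in which the barrier is a uniformly smooth perturbation of the objective. Under assumptions (A1) and (A2) of Section 3, which require bounded derivatives and uniform nondegeneracy, this has three consequences.

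* The merit function is exact with one penalty parameter for all small $\mu$. Its derivatives are bounded independently of $\mu$ and of the dimensions (Theorem 1).
* Given a nearly feasible starting point, any unconstrained descent method solves (1), without modification and with its own complexity exponent (Theorem 2). The data need one more derivative than the method does.
* For data with five bounded derivatives, the dimension-free complexity of deterministic methods using gradients and Hessian-vector products is $\epsilon^{-5/3}$, up to a logarithm. Without a uniform nondegeneracy constant it is at least $\epsilon^{-7/4}$ (Corollary 1 and Theorem 3).

For equality constraints alone, reductions to a smooth unconstrained problem are known [9], [10], [20]. The new point is the treatment of the cone. Estrin *et al.* [8] weight Fletcher's multipliers by the distance to the bounds, and Xiao *et al.* [21] treat general convex sets, but both keep these sets as constraints. Logarithmic variables have been used for convex problems by Permenter [18]. Squared variables remove the cone but create stationary points that are not KKT points [6]. At a corner this is unavoidable for a smooth parametrisation used by itself [15], and here it is the barrier term that excludes such points.

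Earlier complexity bounds use stopping tests that differ in detail from (2). With *linear* equality constraints, barrier methods need $O(\epsilon^{-3/2})$ iterations [11], [13]. With bounds only, $\tilde O(\epsilon^{-7/4})$ gradients and Hessian-vector products suffice [17]. With nonlinear equalities and a general cone, He, Huang and Lu [12] find second order points in $\tilde O(\epsilon^{-7/2})$ iterations under a constraint qualification. Hinder and Ye [14] need no qualification, and find first order Fritz John points of inequality constrained problems in $O(\epsilon^{-7/4})$ Newton-type iterations. The evaluation bounds of order $\epsilon^{-3/2}$ in [5] rely on solving constrained or nonsmooth non-convex subproblems. For gradient-type methods on (1), the best earlier bound known to us is $O(\epsilon^{-2})$, which holds for a stricter complementarity test (see [7]).

The paper is organised as follows. Section 2 introduces the change of variables, and Section 3 analyses the merit function. Section 4 gives the algorithm and its complexity. Section 5 proves the lower bound.

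## 2 Barrier problems and a change of variables

Consider first the linear program with $f=x_1$, $g=x_1+x_2-1$ and $x\ge0$. The merit function of [1] is

$$x_1-\mu\log(x_1x_2)-\hat y\,g+\tfrac12cg^2,\qquad \hat y=\tfrac12\left(1-\mu/x_1-\mu/x_2\right).$$

If $x_2=1/2$ and $x_1\to0$, it behaves like $-\mu/(4x_1)$, so it is unbounded below for every $c$. At the solution of the barrier problem we have $x_1<\mu$, and the second derivative along $(1,1)$ is $4c-\mu/x_1^2-\mu/x_2^2$. That solution is therefore a local minimiser only if $c>1/(4\mu)$.

Both defects come from the derivatives of the logarithm. They disappear under the substitution $x_i=e^{t_i}$, which makes the barrier linear. For matrices the exponential is not adequate, because its divided differences tend to zero when one argument tends to $-\infty$. We use instead the $C^\infty$ function

$$\psi(t)=te^{-1/t}\quad(t>0),\qquad \psi(t)=0\quad(t\le0).$$

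For $t>0$,

$$\psi'(t)=\Big(1+\frac1t\Big)e^{-1/t},\qquad \frac{\psi(t)}{\psi'(t)}=\frac{t^2}{1+t},\qquad \frac{\psi''(t)}{\psi'(t)}=\frac1{t^2(1+t)}. \tag{3}$$

Thus $\psi$ is convex and $0\le\psi'\le1$. Moreover $\log\psi'$ is concave and $(\psi')^2/\psi$ is bounded on $(0,\infty)$.

For $W\in\mathcal S$, the matrices $\psi(W)$ and $\psi'(W)$ are defined by applying these functions to the eigenvalues $t_i$ of $W$. The gradient of $\operatorname{tr}\psi(W)$ is $\psi'(W)$. In a block diagonal eigenbasis of $W$, the derivative of the map $W\mapsto\psi(W)$ is given by the Daleckii–Krein formula [2]

$$\big(D\psi(W)[H]\big)_{ij}=\Gamma_{ij}H_{ij},\qquad \Gamma_{ij}=\int_0^1\psi'\big(st_i+(1-s)t_j\big)\,ds. \tag{4}$$

Hence $D\psi(W)$ is self-adjoint, and $\Gamma_{ij}$ is non-decreasing in $t_i$ and $t_j$. Jensen's inequality and the concavity of $\log\psi'$ give

$$\Gamma_{ij}\ge\sqrt{\psi'(t_i)\psi'(t_j)}\qquad(t_i,t_j>0). \tag{5}$$

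The new variable is $w=(u,W)\in\mathcal E$, and it is unconstrained. We put

$$x=\Psi(w)=(u,\psi(W)),\qquad h(w)=g(\Psi(w)),\qquad B(w)=f(\Psi(w))+\mu\operatorname{tr}\psi(2I-W).$$

The map $\Psi$ takes $\mathcal E$ onto $\mathcal K$, and is a diffeomorphism from $\{W\succ0\}$ onto $\{X\succ0\}$. Define $b$ by $b(\psi(t))=\psi(2-t)$ for $t>0$. This is a convex function whose slope tends to $-\infty$ at zero. Minimising $B$ subject to $h=0$ and $W\succ0$ is the same as solving the barrier problem

$$\min\ f(x)+\mu\operatorname{tr}b(X)\qquad\text{subject to}\quad g(x)=0,\quad X\succ0. \tag{6}$$

**Lemma 1** *For each $j\ge1$, the $j$-th derivatives of the maps $W\mapsto\psi(W)$ and $W\mapsto\psi'(W)$ are bounded on $\mathcal S$ by a constant that depends only on $j$.*

**Proof** The function $\psi''$ and all its derivatives are integrable. Hence $\psi''(t)=\int\alpha(s)e^{ist}ds$, where $\alpha$ is bounded and decays faster than any power. Since $\psi(0)=\psi'(0)=0$,

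$$\psi(W)=\int\alpha(s)\,\frac{I+isW-e^{isW}}{s^2}\,ds,\qquad \psi'(W)=\int\alpha(s)\,\frac{e^{isW}-I}{is}\,ds.$$

By Duhamel's formula, the $j$-th derivative of $e^{isW}$ along $H_1,\dots,H_j$ is $(is)^j$ times a sum of $j!$ integrals over a simplex of volume $1/j!$. Each integrand is a product of the $H_l$ and unitary matrices. The derivative therefore has norm at most $|s|^j\|H_1\|\cdots\|H_j\|$.

Differentiation under the integral sign gives all the bounds except the one for $D\psi$, which follows from (4). •

The next lemma shows that a small gradient in the new variables gives the sign of the dual variable as well as complementarity.

**Lemma 2** *Let $\mu>0$, $c\ge0$ and $W,S\in\mathcal S$. Suppose that*

$$E=D\psi(W)[S]-\mu\psi'(2I-W)-c\psi'(-W)$$

*satisfies $\|E\|\le\mu/2$. Then $W\succ0$, and there is $0\preceq Z\in\mathcal S$ with $\|S-Z\|\le3\|E\|$ and $\lambda_{\max}(\psi(W)Z)\le2\mu$.*

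**Proof** We work in the eigenbasis used in (4), and put $\omega_i=\psi'(2-t_i)$. If $t_i\le1$, then $\omega_i\ge\psi'(1)=2/e>1/2$.

If $t_i\le0$, then $\Gamma_{ii}=0$ and $|E_{ii}|\ge\mu\omega_i>\mu/2$, which is impossible. Hence $W\succ0$ and

$$\Gamma_{ij}S_{ij}=\mu\omega_i\delta_{ij}+E_{ij}. \tag{7}$$

Let $J=\{i:t_i\le1\}$. Set $Z_{ij}=S_{ij}$ for $i,j\in J$ and $Z_{ii}=\mu\omega_i/\psi'(t_i)$ for $i\notin J$, and let all other entries be zero. Outside $J\times J$ we have $S_{ij}-Z_{ij}=E_{ij}/\Gamma_{ij}$ and $\Gamma_{ij}\ge\psi(1)-\psi(0)=1/e$. Thus $\|S-Z\|\le3\|E\|$.

Let $D=\operatorname{diag}(\psi'(t_i):i\in J)$. By (5) and (7), the matrix $D^{1/2}Z_{JJ}D^{1/2}$ differs from $\mu\operatorname{diag}(\omega_i:i\in J)$ by at most $\mu/2$ in norm. Its eigenvalues lie in $(0,3\mu/2]$, so $Z\succeq0$.

By (3), $\psi(t_i)\le\psi'(t_i)$ for $i\in J$, which gives the complementarity bound on that block. For $i\notin J$ we have $\psi(t_i)Z_{ii}=\mu\omega_it_i^2/(1+t_i)$. This is zero if $t_i\ge2$ and at most $4\mu/3$ otherwise. •

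## 3 Merit function and penalty parameter

Fix a starting point $x_0=(u_0,X_0)\in\mathcal K$, an integer $p\ge1$, and constants $\Lambda\ge1$ and $0<\sigma\le1/2$. Write $f_0=f(x_0)$ and

$$\mathcal N=\{x\in\mathcal K:\ \|g(x)\|\le\sigma,\ f(x)\le f_0+1\}.$$

For $x=(u,X)$, let $Q$ be the spectral projector of $X$ for the eigenvalues smaller than $\sigma$. Define the projector $\Pi_x$ on $\mathcal E$ by $\Pi_x(\rho,S)=(\rho,S-QSQ)$. The following assumptions hold in Sections 3 and 4.

**Assumptions:**

**A1:** The functions $f$ and $g$ are of class $C^{p+2}$ on an open set containing $\mathcal K$. On $\mathcal N$ we have $f\ge f_0-\Lambda$, and the derivatives of $f$ and $g$ of orders $1,\dots,p+2$ have norm at most $\Lambda$.

**A2:** $\|\Pi_x\nabla g(x)^Ty\|\ge\sigma\|y\|$ for all $x\in\mathcal N$ and $y\in\mathbb R^q$.

Assumption (A2) is the quantitative form of constraint nondegeneracy [19]. For sign constraints, nondegeneracy is linear independence of the active constraint gradients. Suppose that the data are of class $C^{p+2}$, that $\mathcal N$ is compact for some $\sigma$, and that its feasible points are nondegenerate. Then, by compactness, both assumptions hold for small $\sigma$ and large $\Lambda$. Strict complementarity and second order sufficiency are not assumed.

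We take

$$0<\mu\le\frac1{10(n+1)}.$$

The word *constant* will mean a number that depends only on $p$, $\Lambda$ and $\sigma$. In particular, constants do not depend on $\mu$, $d$, $n$ or $q$.

### 3.1 Description of the merit function

We measure infeasibility by

$$\theta(w)=\tfrac12\|h(w)\|^2+\operatorname{tr}\psi(-W),$$

and work in the open set

$$\Omega=\{w:\ \theta(w)<\sigma^2/2,\ f(\Psi(w))<f_0+1\},$$

which $\Psi$ maps into $\mathcal N$. Let $A=\nabla h(w)$ be the Jacobian of $h$. The merit function is

$$\phi(w)=B(w)-\hat y(w)^Th(w)+c\,\theta(w),\qquad \hat y=(AA^T)^{-1}A\nabla B. \tag{8}$$

Where $W\succ0$, this is Fletcher's function for problem (6) in the variable $w$.

**Lemma 3** *Let $\bar\sigma=\sigma^2/3$. On $\Omega$ we have $\|A^Ty\|\ge\bar\sigma\|y\|$ for all $y$. There is a constant $M\ge1$ which bounds, on $\Omega$, both $\|\hat y\|$ and the derivatives of orders $1,\dots,p+1$ of $\hat y$, $h$, $\theta$ and $B-\hat y^Th$.*

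**Proof** On $\Omega$ we have $\psi(-t_j)<1/8<\psi(1)$, so $t_j>-1$ for every $j$. Let $\bar t\in(0,2)$ solve $\psi(\bar t)=\sigma$. If $\psi(t_i)\ge\sigma$, the monotonicity of $\Gamma_{ij}$ gives

$$\Gamma_{ij}\ge\frac{\psi(\bar t)-\psi(-1)}{\bar t+1}\ge\frac\sigma3\qquad\text{for all }j.$$

These entries and their transposes are the ones retained by $\Pi_x$. Since $A^Ty=D\Psi(w)[\nabla g(x)^Ty]$, the first claim follows from (A2).

The gradient of $\mu\operatorname{tr}\psi(2I-W)$ has norm at most $\mu\sqrt n\le1$. The gradient of $\operatorname{tr}\psi(-W)$ is bounded on $\Omega$, because $\sum_i\psi'(-t_i)^2$ is at most a fixed multiple of $\sum_i\psi(-t_i)$. Lemma 1, (A1) and the chain rule now bound the derivatives of $B$, $h$ and $\theta$ of orders $1,\dots,p+2$.

Finally $\|h\|\le\sigma$ and $\|(AA^T)^{-1}\|\le\bar\sigma^{-2}$. The remaining bounds follow from the rules for differentiating products and inverses. •

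Put $r=\nabla B-A^T\hat y$ and $\nu=(0,\psi'(-W))$. Then

$$\nabla\phi=(r-c\nu)+cA^Th-\nabla\hat y^Th. \tag{9}$$

Differentiating the identity $Ar=0$ gives, with $\lambda=(AA^T)^{-1}h$,

$$\nabla\hat y^Th=\Big(\nabla^2B-\sum_i\hat y_i\nabla^2h_i\Big)A^T\lambda+\sum_i\lambda_i\nabla^2h_i\,r. \tag{10}$$

By an *evaluation* we mean the computation, at one point, of $f$, $g$, $\nabla f$, $\nabla g$ and the products of $\nabla^2f,\nabla^2g_1,\dots,\nabla^2g_q$ with one vector. By (9) and (10), $\phi$ and $\nabla\phi$ cost three evaluations. The other work is linear algebra, based on a spectral decomposition of $W$ and a factorisation of $AA^T$.

### 3.2 Penalty parameter selection and exactness

The penalty parameter is the constant

$$c=20(M+\Lambda)^2/\bar\sigma^2. \tag{11}$$

**Lemma 4** *On $\Omega$ we have $M\|h\|\le\|\nabla\phi\|$ and $\|r-c\nu\|\le2\|\nabla\phi\|$.*

**Proof** Since $\psi'(t)\psi'(-t)=0$ for all $t$, formula (4) gives $D\Psi(w)[\nu]=0$, and so $A\nu=0$. Also $Ar=0$. The first two terms in (9) are therefore orthogonal, and each has norm at most $\|\nabla\phi\|+M\|h\|$. By Lemma 3 and (11), $c\|A^Th\|\ge2M\|h\|$. Both inequalities follow. •

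When all blocks have order one, let $\bar X$ be the diagonal scaling that leaves $u$ unchanged and multiplies the $i$-th sign constrained coordinate by $\min\{X_{ii},1\}$. We then use the scaled second order condition (compare [11], [12], [17])

$$\zeta^T\bar X\,\nabla^2_{xx}L(x,y)\,\bar X\zeta\ge-\delta\|\zeta\|^2\qquad\text{whenever}\quad\nabla g(x)\bar X\zeta=0. \tag{12}$$

**Theorem 1** *Let (A1) and (A2) hold, let $c$ be given by (11), and let $0<\mu\le1/(10(n+1))$. There is a constant $C$, independent of $\mu$ and of the dimensions, such that the following hold for every $w\in\Omega$ and $x=\Psi(w)$.*

*(a) The derivatives of $\phi$ at $w$ of orders $1,\dots,p+1$ have norm at most $C$.*

*(b) If $\|\nabla\phi(w)\|\le\mu/4$, then $W\succ0$ and $x$ is a $2\mu$-KKT point of (1) with $y=\hat y(w)$.*

*(c) The point $w$ is stationary for $\phi$ if and only if $W\succ0$ and $x$ is a KKT point of (6). It is a local minimiser of $\phi$ if and only if $W\succ0$ and $x$ is a local minimiser of (6).*

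*(d) Let all blocks have order one. If $\|\nabla\phi(w)\|\le\mu/4$ and $\nabla^2\phi(w)\succeq-\eta I$ with $\eta\ge0$, then (12) holds with $y=\hat y(w)$ and $\delta=4\eta+C\mu$.*

**Proof** Part (a) follows from Lemma 3 and (11).

For (b), write $\nabla_xL(x,\hat y)=(\rho,S)$. Then $r-c\nu=(\rho,E)$, with $E$ as in Lemma 2. Lemma 4 gives $\|g(x)\|\le\mu/4$ and $\|(\rho,E)\|\le\mu/2$. Lemma 2 gives $W\succ0$ and a matrix $Z\succeq0$ with $\|(\rho,S-Z)\|\le3\mu/2$ and $\lambda_{\max}(XZ)\le2\mu$.

For (c), suppose that $\nabla\phi(w)=0$. Then $W\succ0$ by (b), so $\nu=0$, and Lemma 4 gives $h=0$ and $r=0$. These are the KKT conditions of (6) in the variable $w$. Conversely, if $W\succ0$, $h=0$ and $\nabla B$ lies in the range of $A^T$, every term in (9) vanishes.

A local minimiser of $\phi$ is stationary, and $\phi=B$ at the feasible points near it. It is therefore a local minimiser of (6).

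Conversely, let $w$ correspond to a local minimiser of (6). For $w'$ near $w$, let $\pi$ be a nearest point of the manifold $\{h=0\}$, and put $v=w'-\pi$. Then $v$ lies in the range of $A(\pi)^T$, while $\nabla\phi(\pi)=r(\pi)$ lies in the kernel of $A(\pi)$. Hence

$$\nabla\phi(\pi)^Tv=0,\qquad v^T\nabla^2\phi(\pi)v\ge(c\bar\sigma^2-M)\|v\|^2\ge\|v\|^2.$$

Since $\nabla^2\phi$ is continuous, $\phi(w')\ge\phi(\pi)=B(\pi)\ge B(w)=\phi(w)$ for all $w'$ close enough to $w$.

For (d), let $D=D\Psi(w)$, which is a positive diagonal matrix by (b). Given $\zeta$ as in (12), put $v=D^{-1}\bar X\zeta$. Then $Av=0$. By (3), $\min\{\psi,1\}\le2\psi'$, so $\|v\|\le2\|\zeta\|$. Differentiating (8) twice along $v$ gives

$$\begin{aligned}v^T\nabla^2\phi\,v={}&\zeta^T\bar X\nabla^2_{xx}L\,\bar X\zeta+\sum_{i=1}^n\big(S_{ii}\psi''(t_i)+\mu\psi''(2-t_i)\big)v_i^2\\&+h^T\big(c\nabla^2h[v,v]-\nabla^2\hat y[v,v]\big),\end{aligned}$$

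where the sum runs over the sign constrained coordinates.

The last term is at most a constant times $\mu\|\zeta\|^2$, because $\|h\|\le\mu/4$. The same is true of the terms containing $\psi''(2-t_i)$. By (7), $S_{ii}\le3\mu/(2\psi'(t_i))$, and so (3) gives

$$S_{ii}\psi''(t_i)v_i^2\le\frac{3\mu}{2t_i^2(1+t_i)}\left(\frac{\min\{\psi(t_i),1\}}{\psi'(t_i)}\right)^2\zeta_i^2\le3\mu\zeta_i^2.$$

Here the ratio in parentheses is at most $t_i^2$ if $t_i\le1$, and at most 2 otherwise. Since $v^T\nabla^2\phi\,v\ge-4\eta\|\zeta\|^2$, the result follows. •

## 4 Global convergence and complexity

An unconstrained method may ask for values anywhere in $\mathcal E$, so we truncate $\phi$ above its initial level. Fix a smooth non-decreasing function $\chi$ such that $\chi(t)=t$ for $t\le0.5$ and $\chi$ is constant for $t\ge0.8$. Define

$$\Phi=f_0+\chi(\phi-f_0)\ \text{ on }\Omega,\qquad \Phi=f_0+\chi(0.8)\ \text{ elsewhere}.$$

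Let $w_0=(u_0,W_0)$, where $W_0\succeq0$ and $\psi(W_0)=X_0$.

**Lemma 5** *Let $\|g(x_0)\|\le1/c$. Then $\Phi$ is of class $C^{p+1}$ on $\mathcal E$, its derivatives of orders $1,\dots,p+1$ are bounded by a constant, and $\Phi(w_0)-\inf\Phi\le\Lambda+1$. If $\Phi(w)\le\Phi(w_0)$, then $w\in\Omega$ and $\Phi=\phi$ near $w$.*

**Proof** On $\Omega$ we have $B\ge f\circ\Psi$ and

$$-\hat y^Th+\tfrac12c\theta\ge-M\|h\|+\tfrac14c\|h\|^2\ge-M^2/c\ge-0.1.$$

Therefore

$$\phi\ge f\circ\Psi-0.1+\tfrac12c\theta\qquad\text{on }\Omega. \tag{13}$$

The closed set $\Omega'=\{\theta\le\sigma^2/4,\ f\circ\Psi\le f_0+0.9\}$ lies in $\Omega$. Since $c\sigma^2/8\ge\Lambda+1$, inequality (13) and (A1) give $\phi\ge f_0+0.8$ on $\Omega\setminus\Omega'$. Thus $\Phi$ is constant outside $\Omega'$. Its smoothness and the bounds on its derivatives follow from Theorem 1(a).

We have $\theta(w_0)\le1/(2c^2)$, so $w_0\in\Omega$ and

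$$\phi(w_0)\le f_0+2n\mu+M/c+1/(2c)\le f_0+0.3.$$

By (13), $\inf\Phi\ge f_0-\Lambda-0.1$. Finally, if $\Phi(w)\le f_0+0.3$, then $w\in\Omega$ and $\phi(w)\le f_0+0.3$, so the truncation is inactive near $w$. •

The algorithm has no outer iterations and never updates the penalty parameter.

**Algorithm 1**

> Given $x_0$, $\epsilon$ and the numbers $p$, $\Lambda$, $\sigma$, set $\mu=\epsilon/2$ and choose $c$ by (11).
>
> Apply an unconstrained method to $\Phi$ from $w_0$, until it returns $w$ with $\Phi(w)\le\Phi(w_0)$ and $\|\nabla\Phi(w)\|\le\epsilon/8$.
>
> Return $x=\Psi(w)$, $y=\hat y(w)$ and the matrix $Z$ of Lemma 2.

Let $\mathcal F_p(C)$ be the class of $C^{p+1}$ functions, each with a starting point, whose derivatives of orders $1,\dots,p+1$ and initial optimality gap are at most $C$.

**Theorem 2** *Let (A1) and (A2) hold, with $\|g(x_0)\|\le1/c$ and $0<\epsilon\le1/(5(n+1))$. Suppose that, on every member of $\mathcal F_p(C)$, the unconstrained method finds within $T(C,\tau)$ steps a point whose gradient has norm at most $\tau$ and whose value does not exceed the initial one. Then Algorithm 1 returns an $\epsilon$-KKT point of (1), with $X\succ0$, within $T(C_*,\epsilon/8)$ steps. Here $C_*$ depends only on $p$, $\Lambda$ and $\sigma$.*

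**Proof** By Lemma 5, $\Phi\in\mathcal F_p(C_*)$ for a constant $C_*$. The returned point lies in $\Omega$ and satisfies $\|\nabla\phi\|\le\mu/4$. Theorem 1(b) applies. •

We use two known results. Both concern methods whose output has a value no larger than the initial one, and their constants depend only on $C$.

* The guarded accelerated gradient method of Carmon *et al.* [3] reaches gradient norm $\tau$ with $O(\tau^{-7/4}\log(1/\tau))$ function values and gradients on $\mathcal F_2(C)$. It needs $O(\tau^{-5/3}\log(1/\tau))$ on $\mathcal F_3(C)$.
* On $\mathcal F_2(C)$, the cubic regularisation method of Nesterov and Polyak [16] reaches gradient norm $\tau$ and smallest Hessian eigenvalue at least $-\sqrt\tau$ in $O(\tau^{-3/2})$ iterations.

**Corollary 1** *Let (A1) and (A2) hold, with $\|g(x_0)\|\le1/c$ and $0<\epsilon\le1/(5(n+1))$. The following bounds hold with constants that depend only on $\Lambda$ and $\sigma$.*

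*(a) An $\epsilon$-KKT point can be found with $O(\epsilon^{-7/4}\log(1/\epsilon))$ evaluations if $p=2$, and with $O(\epsilon^{-5/3}\log(1/\epsilon))$ evaluations if $p=3$.*

*(b) If $p=2$, an $\epsilon$-KKT point can be found in $O(\epsilon^{-3/2})$ iterations. Each uses derivatives of $f$ and $g$ up to order three and solves one unconstrained cubic regularisation subproblem. If all blocks have order one, the point also satisfies (12) with $\delta=O(\sqrt\epsilon)$.*

**Proof** Apply Theorem 2 with the two methods. For (a), recall that $\Phi$ and $\nabla\Phi$ cost at most three evaluations. The last statement follows from Theorem 1(d). •

If no nearly feasible point is known, the algorithm can first be applied to the minimisation of $\frac12\|g\|^2$ over $\mathcal K$, provided that this problem satisfies (A1). It has no equality constraints, so (A2) is vacuous. The result is an approximate KKT point of the infeasibility problem, which either satisfies $\|g\|\le1/c$ or indicates local infeasibility.

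## 5 A lower bound

We now show that the exponent $5/3$ cannot be improved, and that the dependence on $\sigma$ cannot be removed. We follow the chain construction and resisting oracle argument of Carmon *et al.* [4], who obtained the exponent $8/5$ for arbitrarily smooth unconstrained problems. Our chain is nonlinear only at widely spaced, rescaled nodes, and its quartic terms are produced by constraints.

For fixed $\sigma$ the result is essentially one about unconstrained problems. We understand that sharp bounds for those have been announced recently, and claim no priority for that case.

**Lemma 6** *Let $\delta=1/20000$ and $t_0=t_1=0$, and suppose that*

$$|t_{i+1}-2t_i+t_{i-1}+t_i^2(1-t_i)|\le\delta(1+|t_i|),\qquad1\le i<T. \tag{14}$$

*Then $t_i\le1/2$ for $0\le i\le T$.*

**Proof** Assume on the contrary that $m$ is the first index with $t_m>1/2$, so that $m\ge2$. Put $\beta_i=t_{i+1}-t_i$ and $\gamma=1/50$, so that $\delta=\gamma^2/8$. For $1\le i<m$,

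$$\beta_i-\beta_{i-1}\le-\tfrac12t_i^2+\delta(1+|t_i|).$$

The right hand side is always at most $2\delta$. It is at most $-t_i^2/4$ when $|t_i|\ge\gamma$.

Fix $i<m$, and let $j\le i$ be the last index with $\beta_j\le\gamma$. It exists because $\beta_0=0$. The points $t_{j+1},\dots,t_i$ increase in steps larger than $\gamma$, so at most two of them lie in $(-\gamma,\gamma)$. Hence $\beta_i\le\gamma+4\delta\le2\gamma$.

It follows that $t_{m-1}>0.46$ and $\beta_{m-1}\le0.04-0.46^2/4<0$. This contradicts $t_m>1/2\ge t_{m-1}$. •

**Theorem 3** *There are absolute constants $\Lambda\ge1$ and $\kappa>0$ with the following property. Let $0<\sigma\le1/2$ and $0<\epsilon\le10^{-6}\sigma^4$. For every deterministic algorithm that accesses the data only through evaluations, there is a problem (1) on which it needs at least*

$$\kappa\,\sigma^{-1/3}\epsilon^{-5/3}$$

*evaluations to return an $\epsilon$-KKT point. The problem has $n=0$, a cubic objective, quadratic constraints and the feasible starting point $x_0=0$. It satisfies (A1) for every $p$, and (A2). Its dimensions $d$ and $q$ depend on $\sigma$ and $\epsilon$.*

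**Proof** Put

$$k=\lfloor(\sigma/\epsilon)^{1/3}/40\rfloor,\qquad T=\lfloor k^4/\sigma^2\rfloor,\qquad N=kT.$$

Then $k\ge(\sigma/\epsilon)^{1/3}/80\ge1/\sigma$.

The variables are $a\in\mathbb R^T$ and $z\in\mathbb R^N$. Write $v_i=z_{ik}$ for $1\le i\le T$, and let $v_0=\sigma/k$. Put $\xi_{ik}=v_i/\sqrt k$ for $0\le i\le T$, and $\xi_j=z_j$ when $k$ does not divide $j$. Define

$$R(z)=\frac12\sum_{j=1}^N(\xi_j-\xi_{j-1})^2,\qquad f=R(z)+\sum_{i=1}^T\Big(\frac{a_i^2}4-\frac{v_i^3}{3k\sigma}\Big),\qquad g_i=\sigma a_i-v_i^2 .$$

We also write $s_i=kv_i/\sigma$, so that $s_0=1$.

*The assumptions.* The gradients of the $g_i$ have disjoint supports and norm at least $\sigma$, so (A2) holds.

Let $\|g\|\le\sigma$. From $v_i^4\le2\sigma^2a_i^2+2g_i^2$ and $s^4/16-s^3/3\ge-16/3$ we obtain

$$f\ge R+\frac{\|a\|^2}8-\frac18+\frac{\sigma^2}{k^4}\sum_{i=1}^T\Big(\frac{s_i^4}{16}-\frac{s_i^3}3\Big)\ge R+\frac{\|a\|^2}8-6.$$

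Since $0\le f_0\le1$, on $\mathcal N$ we have $f\ge f_0-7$, $R\le8$ and $\|a\|\le8$. Hence $(\sum_{i=1}^Tv_i^4)^{1/2}\le9\sigma$ there. Also $\|\nabla^2R\|\le4$, $\|\nabla R\|^2\le8R$ and $k\sigma\ge1$. All derivatives of $f$ and $g$ are therefore bounded on $\mathcal N$ by an absolute constant, which gives (A1).

*No $\epsilon$-KKT point has $v_{T-1}=v_T=0$.* Let (2) hold, and put $\Delta_j=\xi_j-\xi_{j-1}$. When $k$ does not divide $j$, we have $\partial L/\partial z_j=\Delta_j-\Delta_{j+1}$. By the Cauchy–Schwarz inequality, each $\Delta_j$ with $(i-1)k<j\le ik$ is within $\sqrt k\,\epsilon$ of the mean of these $k$ numbers. That mean is $(v_i-v_{i-1})/k^{3/2}$.

Next, $|a_i/2-\sigma y_i|\le\epsilon$ and $|g_i|\le\epsilon$ give $|2y_i-v_i^2/\sigma^2|\le2\epsilon/\sigma^2$. For $1\le i<T$,

$$\frac{\partial L}{\partial v_i}=\frac{\Delta_{ik}-\Delta_{ik+1}}{\sqrt k}-\frac{v_i^2}{k\sigma}+2y_iv_i .$$

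Substituting the two estimates yields

$$\frac\sigma{k^3}\,\big|2s_i-s_{i-1}-s_{i+1}-s_i^2+s_i^3\big|\le3\epsilon+\frac{2\epsilon|s_i|}{k\sigma}\le3\epsilon(1+|s_i|).$$

Since $3\epsilon k^3/\sigma\le1/20000$, the numbers $t_i=s_{T-i}$ satisfy (14). As $t_T=1$, Lemma 6 excludes $v_{T-1}=v_T=0$.

*The resisting oracle.* Suppose that the point and the vector of an evaluation both have zero $z$-components from index $j$ onwards. Then every vector returned has zero $z$-components from index $j+1$ onwards, whatever the $a$-components are.

Replace $z$ by $U^T\tilde z$, where $\tilde z\in\mathbb R^{3N+1}$ and $U$ has orthonormal columns $U_1,\dots,U_N$. This preserves (A1), (A2) and the residuals in (2). At the $j$-th evaluation, choose $U_j$ orthogonal to the earlier columns and to the $\tilde z$-parts of all points and vectors submitted so far, including the current ones. Since the later columns will be orthogonal to them too, the answer depends only on $U_1,\dots,U_j$.

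Suppose that the algorithm stops after fewer than $(T-1)k$ evaluations. Choose the remaining columns orthogonal to its output as well. The output then has $v_{T-1}=v_T=0$, so it is not an $\epsilon$-KKT point. Finally,

$$(T-1)k\ge\frac{k^5}{2\sigma^2}\ge\tfrac12\,80^{-5}\sigma^{-1/3}\epsilon^{-5/3}.\qquad\bullet$$

For fixed $\sigma$, Theorem 3 matches Corollary 1(a) with $p=3$, up to the logarithm. For $\sigma^4=10^6\epsilon$, it gives a lower bound of order $\epsilon^{-7/4}$. Consequently no merit function whose value and gradient cost a bounded number of evaluations can satisfy Theorem 2, for $p\ge3$, with a constant independent of $\sigma$.

Two questions are not settled here. The problems of Theorem 3 become degenerate through their equality constraints, so they do not decide whether a uniform Mangasarian–Fromovitz condition could replace (A2). Also, the second order statement of Theorem 1(d) has been proved only for sign constraints.
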